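# Square-Root Lower Bounds for Tracking the Central Path of Any Fixed Logarithmically Homogeneous Barrier in Linear and Second-Order Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following interior-point methods for second-order conic optimization over $N$ cones reduce the duality gap by a factor $\varepsilon$ in $\mathcal O(\sqrt N L)$ iterations, where $L=\log(1/\varepsilon)$. We show that this order cannot be improved by any method whose trajectory stays feasible and within a fixed factor $R$ of the central path. For every differentiable, strictly convex, logarithmically homogeneous barrier on a product of $N\ge144R^2$ second-order cones of dimension at least three, and every $L\ge6$, there is a problem on which such a trajectory needs $\Omega(\sqrt NL/R)$ line segments. For $N\ge10^6R^2$ and $2\le L\le2^{\sqrt N/(62R)}$ the same bound, divided by $d$, holds for arcs of degree $d$, and also holds for linear and semidefinite optimization. The barrier is fixed before the data. This condition cannot be dropped in general, but the bound for linear optimization extends to the volumetric, Lewis-weight, universal and entropic barriers. Finally, for a self-regular neighborhood of radius $1\le\tau=\mathcal O(N)$ and growth degree $p$, and for small $\varepsilon$, the worst-case number of segments is $\Theta(\sqrt N\,\tau^{-1/(p+1)}L)$, whatever the barrier degree.

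**Keywords:** Second-order Conic Optimization, Linear Optimization, Interior Point Method, Central Path, Self-Regularity, Lower Bound.

**AMS Subject Classification:** 90C05, 90C51, 90C60

## 1 Introduction

Let $K=K^1\times\cdots\times K^N$, where

$$K^j=\{x^j\in\Re^{n_j}:x^j_1\ge\|x^j_{2:n_j}\|\}$$

is a second-order cone. Second-order conic optimization (SOCO) deals with the pair of problems

$$\min\{c^Tx:Ax=b,\ x\in K\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\in K\}.$$

Linear optimization (LO) is the case where every $n_j$ equals one. In semidefinite optimization (SDO), $K$ is replaced by the cone of positive semidefinite matrices of order $N$. All problems in this paper satisfy the interior point condition (IPC): both members of the pair are strictly feasible.

An interior-point method (IPM) chooses a barrier $F$ for $K$ and follows the *central path*, which consists of the feasible minimizers $x(\mu)$ of $c^Tx+\mu F(x)$. With the logarithmic barrier, $\mathcal O(\sqrt NL)$ iterations reduce $\mu$ by the factor $\varepsilon=e^{-L}$ [12, 14].

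Much effort has gone into varying this scheme. Peng, Roos and Terlaky [16] replaced the logarithmic kernel by a *self-regular* function with growth degree $p$ and barrier degree $q$. This brought the bound for large-update methods for SOCO to within a factor $\log N$ of the small-update bound. For LO, Ai and Zhang [1] reached $\mathcal O(\sqrt NL)$ in a wide neighborhood. Other authors changed the barrier [6, 10, 14, 18] or searched along curves [11, 19]. A square root appears in all of these bounds. It is natural to ask whether some other barrier, direction or curve could remove it.

The known lower bounds answer parts of this question. Todd and Ye [17] proved that a broad class of long-step methods for LO, with the standard directions, can need $\Omega(N^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [7] used redundant Klee–Minty cubes to reach $\sqrt N$ up to logarithmic factors. Mut and Terlaky [13] obtained exponents arbitrarily close to $1/2$ for a predictor-corrector method. These results concern the logarithmic barrier. The Riemannian bound of Nesterov and Todd [15] holds for general self-concordant conic barriers, but only for primal-dual steps of bounded local length. In the exponential lower bounds of [2, 4, 20], the last two of which allow general barriers, $L$ is itself exponentially large. They do not determine the factor in front of $L$.

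The present work gives lower bounds of the exact order $\sqrt NL$, with no restriction on directions or step lengths. We count the pieces of a feasible trajectory, as in [2, 3, 4].

- **Arbitrary barriers** (Theorems 4.3 and 4.4). Fix any logarithmically homogeneous barrier in the sense of Definition 3.1, and let $N$ be large. There is a problem on which staying within a constant factor of the central path takes $\Omega(\sqrt NL/d)$ arcs of degree $d$. This holds for LO, SOCO and SDO when $2\le L\le2^{c\sqrt N}$, where $c>0$ depends on that factor. For line segments and second-order cones of dimension at least three, it holds for all $L\ge6$.
- **Barriers built from the data** (Theorem 4.1 and Corollary 4.2). On one explicit LO problem, the same bound holds for all trajectories on which no complementarity product exceeds $\mathcal O(1/N)$ times the gap. This covers tracking the central paths of the volumetric, Lewis-weight, universal and entropic barriers.
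- **Self-regular neighborhoods** (Theorem 4.6). For the neighborhoods of [16] with radius $1\le\tau=\mathcal O(N)$, and for large $L$, the worst-case number of segments is $\Theta(\sqrt N\tau^{-1/(p+1)}L)$. Thus $p$ controls the geometry, whereas $q$ controls the upper bounds in [16].

The hypotheses matter. We prove that $\mathcal O(L)$ segments always suffice in the one-sided wide neighborhood, and also for a suitable barrier depending on $A$. Our bounds do not apply to infeasible methods, or to methods that pass between distant centers by other means, such as [21].

Two ingredients are borrowed. Pushing the central path toward the boundary with many extra constraints is the idea of [7]. Our LO problem is a hyperbolic variant of the folding construction of Ben-Tal and Nemirovski [5]; see also [9]. Arbitrary barriers are handled by an averaging principle for scalings: after a random scaling, the expected share of the gap carried by each cone is almost independent of the problem.

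Section 2 defines trajectories and constructs the two hard problems. Section 3 treats barriers and scaling. Section 4 proves the complexity bounds and ends with some remarks. We write $x\preceq x'$ if $x'-x\in K$, and $e=(e^1,\dots,e^N)$ with $e^j=(1,0,\dots,0)^T$. Throughout, $L=\log(1/\varepsilon)$.

## 2 Preliminary Results on Trajectories and Two Hard Problems

We specify a problem by its affine space $\mathcal L=\{x:Ax=b\}$ and its objective $t=c^Tx+\mathrm{const}$. A vector $s\in K$ is dual feasible exactly when $s^Tx-t$ is constant on $\mathcal L$. The gap of a feasible pair is $\Delta=x^Ts$. If $\Delta>0$, the *share* of the $j$-th cone is $(x^j)^Ts^j/\Delta$.

### 2.1 Trajectories and Neighborhoods

A real function on an interval has $M$ *sign changes* if it takes nonzero values of alternating signs at $M+1$ successive points.

**Definition 2.1** *A trajectory is a continuous curve $\gamma(\lambda)$, $0\le\lambda\le1$, of primal feasible points. An arc of degree $d$ is a piece of it along which no affine function has more than $d$ sign changes. A segment is a piece that moves monotonically along a line.*

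Polynomial and rational curves of degree at most $d$ are arcs of degree $d$. One arc contains at most $d+1$ points of an alternating sequence. Hence, if some affine function has $M$ sign changes along a trajectory, then

$$\text{number of arcs}\ \ge\ \frac{M+1}{d+1}\ \ge\ \frac M{2d}.\tag{1}$$

We use two notions of proximity. The first involves no barrier.

**Definition 2.2** *A trajectory is $\eta$-balanced if each of its points has a dual feasible partner for which the gap is positive and every share is at most $\eta$. It reduces the gap from $\Delta_0$ to $\Delta_1$ if this gap is at least $\Delta_0$ at the first point and at most $\Delta_1$ at the last.*

The partners need not vary continuously. Trajectories in the usual primal-dual $\ell_2$ and $\ell_\infty$ neighborhoods of radius at most one are $(2/N)$-balanced.

**Definition 2.3** *Let $R\ge1$. A trajectory $R$-tracks a central path from $\mu_0$ to $\mu_1$ if there is a continuous positive function $\mu(\lambda)$ with $\mu(0)=\mu_0$, $\mu(1)=\mu_1$ and*

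$$R^{-1}x(\mu(\lambda))\preceq\gamma(\lambda)\preceq R\,x(\mu(\lambda)),\qquad0\le\lambda\le1.$$

For a self-concordant barrier, keeping the Newton decrement at most $1/4$ gives $R=2$ [14]. Discrete updates of $\mu$ that preserve this bound are covered as well. Indeed, the decrement is convex in $1/\mu$, so $\mu$ can move continuously while $\gamma$ rests.

### 2.2 The Parabolic Problem

Let $n_1\ge3$. The *parabolic problem* minimizes $t$ over the points of $K$ of the form

$$x^1=\left(\tfrac{t+1}2,\ \tfrac{t-1}2,\ r,\ 0,\dots,0\right)^T,\qquad x^j=re^j\quad(j\ge2).$$

Feasibility means $0\le r\le\sqrt t$.

**Lemma 2.4** *The parabolic problem satisfies the IPC. For a feasible pair with gap $\Delta>0$, put $G=\sum_{j\ge2}(x^j)^Ts^j$. Then*

$$r\ge\frac G\Delta\sqrt t,\qquad\frac{G^2}{4\Delta}\le t\le\Delta.$$

**Proof:** Let $B=\sum_{j\ge2}s^j_1$, so that $G=Br$. The function $s^Tx-t$ is constant exactly when $s^1$ begins with $(1+Q,\,1-Q,\,-B)$ for some $Q$. In that case $\Delta=t+Q$. Taking $s^j=e^j$ for $j\ge2$ and $Q$ large gives strict dual feasibility, and $(t,r)=(2,1)$ is strictly primal feasible.

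For any feasible pair, $s^1\in K^1$ implies $4Q\ge B^2$. Hence $\Delta\ge t$ and $\Delta\ge2\sqrt{tQ}\ge B\sqrt t$. The latter gives $r\Delta\ge G\sqrt t$. Finally, $G^2=B^2r^2\le4Qt\le4\Delta t$. □

Thus a small share in the first cone forces the point close to the parabola $r=\sqrt t$. Segments cannot stay there for long, but an arc of degree two can. To defeat arcs, we replace the parabola by a polygon with many edges and few constraints.

### 2.3 The Folded Problem

Fix $0<h\le1/2$ and an integer $m$ with $1\le m\le N/4$. Choose $\alpha_1,\dots,\alpha_m$ successively so that, with $S_k=\alpha_1+\cdots+\alpha_k$ and $S_0=0$, the numbers $g_k=\alpha_k-S_{k-1}$ satisfy

$$(3/2)^{k-1}h\le g_k\le2(3/2)^{k-1}h.\tag{2}$$

Since $S_k=2S_{k-1}+g_k$, summing the two series gives

$$S_m\le4\cdot2^mh,\qquad\sum_{k=1}^m\frac k{g_k}\le\frac9h.\tag{3}$$

For free parameters $t,z_1,\dots,z_m$, put $(\pi_m,\rho_m)=(t,1)$. For $k=m,\dots,1$ define

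$$u_k=\pi_k-z_k,\quad u_k'=\rho_k-z_k,\quad\pi_{k-1}=e^{-\alpha_k}(\pi_k+\rho_k-z_k),\quad\rho_{k-1}=e^{\alpha_k}z_k,\tag{4}$$

and let $r=(\pi_0+\rho_0)/2$.

The *folded problem* is an LO problem with $N$ nonnegative variables. The first $2m$ are the $u_k$ and $u_k'$. The others are split into groups of two, with one singleton if $N$ is odd, and each group must sum to $r$. The objective is $t=1+u_m-u_m'$. The affine space has dimension $1+\lfloor N/2\rfloor$.

When $z_k=\min(\pi_k,\rho_k)$, step (4) sorts the pair and then rescales it, keeping its product. So the largest feasible $r$ is a piecewise linear approximation of $\sqrt t$. Its pieces are indexed by the last of the sets

$$\Theta_0=\{0\},\qquad\Theta_k=(\alpha_k+\Theta_{k-1})\cup-(\alpha_k+\Theta_{k-1}).$$

By induction, $\Theta_k$ has $2^k$ elements, at mutual distances of at least $2h$. For $k\ge1$ they satisfy $g_k\le|\theta|\le S_k$.

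For $\theta\in\Theta_m$ put $\theta_m=\theta$ and $\theta_{k-1}=|\theta_k|-\alpha_k\in\Theta_{k-1}$. Call the sign of $\theta_1$ the *color* of $\theta$. Listed in increasing order, $\Theta_m$ splits into $2^{m-1}$ *consecutive pairs, each containing both colors*. This is clear for $m=1$. It is inherited because each half of $\Theta_m$ is a translated or reflected copy of $\Theta_{m-1}$ with the same colors.

For a feasible pair, let $W_k$ be the sum of the complementarity products of $u_1,u_1',\dots,u_k,u_k'$. Let $G=\Delta-W_m$ be the contribution of the groups.

**Lemma 2.5** *The folded problem satisfies the IPC and has strictly feasible points for every $t>0$. For each feasible pair there is $B>0$ with $G=Br$ and*

$$G+W_k\ \ge\ \frac B2\min_{\theta\in\Theta_k}\left(e^{-\theta}\pi_k+e^\theta\rho_k\right),\qquad1\le k\le m.\tag{5}$$

*Moreover,*

$$t<\Delta\le t+e^{2S_m}.\tag{6}$$

**Proof:** For $t>0$, the choice $z_k=\frac12\min(\pi_k,\rho_k)$, with $r$ split evenly in each group, is strictly feasible.

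Let $s$ be dual feasible. It is constant on each group, so the groups contribute $Br$ to $s^Tx$ for some $B\ge0$. We claim that, identically on $\mathcal L$,

$$G+W_k=P_k\pi_k+Q_k\rho_k,\qquad(P_k,Q_k)\in\tfrac B2\,\mathrm{conv}\{(e^{-\theta},e^\theta):\theta\in\Theta_k\}.\tag{7}$$

This holds for $k=0$, with $W_0=0$. Assume it for $k-1$. Put $P'=e^{-\alpha_k}P_{k-1}$ and $Q'=e^{\alpha_k}Q_{k-1}$, and let $\beta,\beta'\ge0$ be the dual variables of $u_k,u_k'$. Then

$$G+W_k=(P'+\beta)\pi_k+(P'+\beta')\rho_k+(Q'-P'-\beta-\beta')z_k.$$

The quantities $t$, $\pi_k$, $\rho_k$ and $W_m-W_k$ do not depend on $z_k$. Dual feasibility therefore forces $\beta+\beta'=Q'-P'$. So $(P_k,Q_k)=(P'+\beta,P'+\beta')$ lies between $(P',Q')$ and $(Q',P')$. This proves (7), and (5) follows.

For $k=m$, dual feasibility gives $P_m=1$. Hence $B>0$ and $\Delta=t+Q_m$ with $0<Q_m\le e^{2S_m}$, which is (6).

Conversely, start with positive dual variables on the groups and take $\beta=\beta'=(Q'-P')/2$ at every step. Then $P_k=Q_k$ throughout, so all these numbers are positive. Dividing by $P_m$ gives a strictly feasible dual solution. □

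The next lemma is the main estimate. For a feasible pair with positive gap, define

$$\Lambda=\frac1\Delta\left(W_m+\sum_{k=1}^m\frac{W_k}{g_k}\right).\tag{8}$$

This is a fixed nonnegative combination of the first $2m$ shares. If $m\le1/h$, then by (3) its coefficients sum to at most $2m+18/h\le20/h$.

**Lemma 2.6** *Consider a feasible pair with $t=e^{2\theta}$, $\theta\in\Theta_m$, and $\Lambda\le h/4$. If $\theta$ has positive color, then $u_1>0$ and $u_1'\le(2\Lambda/h)u_1$. If $\theta$ has negative color, the same holds with $u_1$ and $u_1'$ exchanged.*

**Proof:** We have $W_m\le\Lambda\Delta\le\Delta/8$. Thus $G\ge7\Delta/8$ and $r>0$. Put

$$r_k=\tfrac12\left(e^{-\theta_k}\pi_k+e^{\theta_k}\rho_k\right),\qquad\delta_k=\tfrac12\left(e^{-\theta_k}\pi_k-e^{\theta_k}\rho_k\right).$$

Then $r_0=r$ and $\delta_m=0$. Let $\xi_k=u_k'$ if $\theta_k>0$, and $\xi_k=u_k$ otherwise. Substituting (4) and $\theta_{k-1}=|\theta_k|-\alpha_k$ gives

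$$r_{k-1}=r_k-\xi_k\sinh|\theta_k|,\qquad\delta_{k-1}=\mathrm{sign}(\theta_k)\,\delta_k+\xi_k\cosh|\theta_k|.$$

Write $\ell_k=\xi_k\sinh|\theta_k|\ge0$. Then $r_k=r+\ell_1+\cdots+\ell_k\ge r$. Since $\coth a\le1+1/a$ and $|\theta_k|\ge g_k$,

$$|\delta_{k-1}|\le|\delta_k|+\ell_k(1+1/g_k).\tag{9}$$

We prove by downward induction on $k=m,\dots,1$ that

$$|\delta_k|\le\tfrac12r_k\tanh h\qquad\text{and}\qquad\ell_1+\cdots+\ell_k\le rW_k/G.\tag{10}$$

For each $k$, the first inequality implies the second. Indeed, any other element of $\Theta_k$ has the form $\theta_k+a$ with $|a|\ge2h$, and

$$\tfrac12\left(e^{-\theta_k-a}\pi_k+e^{\theta_k+a}\rho_k\right)=r_k\cosh a-\delta_k\sinh a\ge r_k,$$

because $\cosh a-1=\sinh|a|\tanh(|a|/2)$. Thus (5) gives $Br+W_k\ge Br_k$, which is the second inequality.

The first inequality is trivial for $k=m$. If (10) holds for all indices above $k$, then (9) yields

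$$|\delta_k|\le\sum_{j>k}\ell_j+\sum_{j>k}\frac{\ell_j}{g_j}\le\frac rG\left(W_m+\sum_{j>k}\frac{W_j}{g_j}\right)\le\frac87\Lambda r\le\frac27hr_k.$$

This is at most $\frac12r_k\tanh h$, since $h\le1/2$. The induction is complete.

Suppose the color is positive, so that $\theta_1=g_1\ge h$. By (10) with $k=1$,

$$u_1\ge u_1-u_1'=\pi_1-\rho_1=2r_1\sinh g_1+2\delta_1\cosh g_1\ge r_1\sinh g_1\ge hr,$$

$$u_1'=\frac{\ell_1}{\sinh g_1}\le\frac{rW_1}{Gg_1}\le\frac87\Lambda r.$$

These give the claim. For negative color, $u_1'-u_1=2r_1\sinh g_1-2\delta_1\cosh g_1$ and $u_1=\ell_1/\sinh g_1$, so the same estimates apply. □

The folded problem can be posed over any product of $N$ second-order cones by requiring $x^j$ to be a multiple of $e^j$. The first entries of the dual blocks then form a dual solution of the LO problem, with the same shares. It can be posed as an SDO problem by requiring the matrix to be diagonal. Both embeddings preserve the IPC.

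## 3 Barriers and Their Shares

### 3.1 Preliminaries

**Definition 3.1** *A logarithmically homogeneous barrier for $K$ is a differentiable, strictly convex function $F$ on $\mathrm{int}\,K$ that tends to infinity at the boundary and, for some $\nu>0$, satisfies $F(\lambda x)=F(x)-\nu\log\lambda$ for all $\lambda>0$.*

We assume neither self-concordance nor any bound on $\nu$. Define

$$w_j(x)=-\nu^{-1}\nabla_{x^j}F(x)^Tx^j.$$

By homogeneity, $\sum_jw_j(x)=1$. The next lemma collects standard facts in the form we need.

**Lemma 3.2** *Let $F$ be a logarithmically homogeneous barrier, and consider a problem satisfying the IPC.*

*(i) $F$ is nonincreasing with respect to $\preceq$, and $-\nabla F(x)\in\mathrm{int}\,K$.*

*(ii) The point $x(\mu)$ exists and is unique, and its objective value is nondecreasing in $\mu$. The vector $-\mu\nabla F(x(\mu))$ is dual feasible, with gap $\nu\mu$ and shares $w_j(x(\mu))$.*

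*(iii) Suppose $t$ is unbounded above on the feasible set, and some strictly feasible point has $t=t_0$. Then the feasible slice $\{t=t_0\}$ is compact, and the minimizer of $F$ on it lies on the central path.*

**Proof:** For $z\in\mathrm{int}\,K$, the convex function $\lambda\mapsto F(x+\lambda z)=F(x/\lambda+z)-\nu\log\lambda$ tends to $-\infty$. It is therefore nonincreasing. By continuity, $F$ is nonincreasing along every $z\in K$. Strict convexity then gives $\nabla F(x)^Tz<0$ for $0\ne z\in K$. This is (i).

By strict dual feasibility, $t$ grows at least linearly in $\|x\|$ on the feasible set. By (i), $F(x)\ge\mathrm{const}-\nu\log\|x\|$. Hence $x(\mu)$ exists and the slices are compact. Monotonicity of $t$ follows by comparing the minimizers of $t/\mu+F$ for two values of $\mu$. The rest of (ii) is the optimality condition.

For (iii), let $\hat x$ be the minimizer and $s=-\nabla F(\hat x)$. Optimality gives $s^Tx=\kappa t+\mathrm{const}$ on $\mathcal L$. Since $s\in\mathrm{int}\,K$, we have $s^Tx\to\infty$ along feasible points with $t\to\infty$. Thus $\kappa>0$ and $\hat x=x(1/\kappa)$. □

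### 3.2 An Averaging Principle for Scaling

A general barrier may give one cone a large share at exactly the points that the central path visits. We show that it cannot do so for most scalings of a problem, unless it favors that cone on average everywhere. For $\sigma\in\Re^N$, let $D_\sigma$ multiply the $j$-th block by $e^{\sigma_j}$.

**Proposition 3.3** *Let $F$ be a logarithmically homogeneous barrier and $\Gamma>1$. Let $\mathcal S\subset K$ be compact and convex. Suppose that $x\preceq\Gamma e$ for all $x\in\mathcal S$, and $x\succeq\Gamma^{-1}e$ for some $x\in\mathcal S$. Let $x_\sigma$ minimize $F$ over $D_\sigma\mathcal S$. If $\sigma$ is uniformly distributed on $[0,T]^N$, then*

$$\left|\mathbf E\,w_j(x_\sigma)-\mathbf E\,w_j(D_\sigma e)\right|\le\frac{2\log\Gamma}T,\qquad j=1,\dots,N.$$

**Proof:** Put $V(\sigma)=F(x_\sigma)$ and $V_0(\sigma)=F(D_\sigma e)$. Monotonicity and homogeneity give

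$$|V(\sigma)-V(\sigma')|\le\nu\|\sigma-\sigma'\|_\infty,\qquad|V(\sigma)-V_0(\sigma)|\le\nu\log\Gamma.$$

In particular, $V$ is differentiable almost everywhere and absolutely continuous on lines. We have $V(\sigma')\le F(D_{\sigma'-\sigma}x_\sigma)$, with equality at $\sigma'=\sigma$. So $\partial_jV(\sigma)=-\nu w_j(x_\sigma)$ wherever $V$ is differentiable. Also $\partial_jV_0(\sigma)=-\nu w_j(D_\sigma e)$.

The integral of $\partial_j(V-V_0)$ over $0\le\sigma_j\le T$ is at most $2\nu\log\Gamma$ in absolute value. Dividing by $\nu T$ and averaging over the other coordinates completes the proof. □

The numbers $\bar w_j=\mathbf E\,w_j(D_\sigma e)$ are positive, sum to one, and do not depend on $\mathcal S$. We may therefore compute them first, and then place the critical constraints in cones where $\bar w_j$ is small.

### 3.3 Barriers Built from the Data

Several well-known barriers are defined on the feasible region and are unaffected by scaling. Their shares can be bounded directly. Let $\mathcal P=\{\zeta\in\Re^D:x_i(\zeta)\ge0,\ 1\le i\le N\}$, where $x_i$ is affine with gradient $a_i$. Assume that $\mathcal P$ has interior points and contains no line.

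**Proposition 3.4** *Let $F$ be the volumetric [18], Lewis-weight [10], universal [14] or entropic [6] barrier of $\mathcal P$. Up to a constant positive factor in $F$, at every interior point $\zeta$ one has*

$$-\nabla F(\zeta)=\sum_i\frac{\omega_i}{x_i(\zeta)}a_i,\qquad0\le\omega_i\le1,\qquad\sum_i\omega_i=D.$$

**Proof:** For the first two barriers this is the gradient formula of [18, 10]. There the $\omega_i$ are leverage scores, that is, diagonal entries of an orthogonal projection of rank $D$.

The universal barrier is $\log\mathrm{vol}\,\mathcal Q$, where $\mathcal Q=(\mathcal P-\zeta)^\circ$ is the convex hull of $0$ and the points $-a_i/x_i(\zeta)$. At $\zeta+\delta$ this volume equals $\int_{\mathcal Q}(1-g^T\delta)^{-D-1}dg$. So $\nabla F(\zeta)$ is $D+1$ times the centroid of $\mathcal Q$. Triangulate $\mathcal Q$ by simplices with one vertex at $0$ and the other $D$ vertices among the points $-a_i/x_i(\zeta)$. The formula holds with $\omega_i$ equal to the fraction of the volume in simplices that use the $i$-th point.

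For the entropic barrier, $\zeta$ is the mean of a random vector $Z$ whose density on $\mathcal P$ is $f(z)\propto\exp(\nabla F(\zeta)^Tz)$. Choose one index $i$ for each facet, and let $f_i$ be the integral of $f/\|a_i\|$ over that facet. Put $f_i=0$ for the other indices. Apply the divergence theorem to $f$ times a constant vector, and to $f(z)(z-\zeta)$. This gives

$$-\nabla F(\zeta)=\sum_if_ia_i,\qquad D=\sum_if_ix_i(\zeta).$$

If $f_i>0$, then $f_i$ is the density at zero of the nonnegative log-concave variable $x_i(Z)$. Its tail function is log-concave, so $\mathbf P(x_i(Z)>\xi)\le e^{-f_i\xi}$. Integration gives $x_i(\zeta)\le1/f_i$. We may thus take $\omega_i=f_ix_i(\zeta)$. □

## 4 Complexity of Following the Central Path

### 4.1 Balanced Trajectories

Suppose that $h\le1/32$ and $2\le L\le2^{1/(2h)}$. In the folded problem we always choose $m$ by

$$2^m\le\frac L{32h}<2^{m+1}.\tag{11}$$

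Then $1\le m\le1/h$. We will have $h\ge9/\sqrt N$, so $m\le N/4$ as required. By (3), $4S_m\le L/2\le L-\log2$. Hence

$$\Delta_0:=2e^{2S_m}\qquad\text{satisfies}\qquad\varepsilon\Delta_0\le e^{-2S_m}.\tag{12}$$

**Theorem 4.1** *Let $1/N\le\eta\le10^{-5}$ and $2\le L\le2^{1/(18\sqrt\eta)}$. Consider the folded problem with $h=9\sqrt\eta$. Every $\eta$-balanced trajectory that reduces the gap from $\Delta_0$ to $\varepsilon\Delta_0$ needs at least*

$$\frac L{2304\,d\sqrt\eta}$$

*arcs of degree $d$.*

**Proof:** By (6) and (12), the trajectory starts with $t\ge e^{2S_m}$ and ends with $t<e^{-2S_m}$. It therefore meets all the levels $t=e^{2\theta}$, $\theta\in\Theta_m$, and its first visits occur in decreasing order of $\theta$.

At each visit, $\Lambda\le20\eta/h\le h/4$. By Lemma 2.6, the sign of $u_1-u_1'$ is the color of $\theta$. So this affine function has at least $2^{m-1}$ sign changes. By (1) and (11), the number of arcs is at least $2^{m-1}/(2d)>L/(256hd)$. □

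The freedom in (2) allows each $e^{\alpha_k}$ to be a rational number with $\mathcal O(\alpha_k+\log N)$ bits. Written sparsely, with the auxiliary variables of (4), the problem then has $\mathcal O(L+N\log N)$ bits. So for $L\ge N\log N$, the theorem also holds, up to a constant, with the input length in place of $L$.

**Corollary 4.2** *Let $\eta=2R^2/N$ and $L$ satisfy the assumptions of Theorem 4.1, and take the LO problem of that theorem. Let $F$ be the logarithmic barrier of its feasible region, one of the barriers of Proposition 3.4, or a positive combination of these. For a suitable $\mu_0$, every trajectory that $R$-tracks the central path of $F$ from $\mu_0$ to $\varepsilon\mu_0/R^2$ needs at least $\sqrt NL/(3300Rd)$ arcs of degree $d$.*

**Proof:** Here $D\ge N/2$. Thus $-\nabla F=\sum_i\omega_ia_i/x_i$, where the $\omega_i\ge0$ have a constant sum $\nu$ and each is at most $2\nu/N$. The vector with entries $s_i=\mu\omega_i/x_i(\mu)$ is dual feasible.

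If $x$ is within a factor $R$ of $x(\mu)$, then $\nu\mu/R\le x^Ts\le R\nu\mu$, and all shares of $(x,s)$ are at most $2R^2/N$. Take $\mu_0=R\Delta_0/\nu$ and apply Theorem 4.1. □

### 4.2 Arbitrary Barriers

We now prove the two main results. *Scaling* a problem by $\sigma$ means replacing $\mathcal L$ by $D_\sigma\mathcal L$ and $t$ by $t\circ D_\sigma^{-1}$. The map $(x,s)\mapsto(D_\sigma^{-1}x,D_\sigma s)$ carries feasible pairs back to the original problem. It preserves objective values, gaps, shares, arcs and the order $\preceq$. We use this map to apply the lemmas of Section 2 to scaled problems.

**Theorem 4.3** *Let $K$ be $\Re^N_+$, any product of $N$ second-order cones, or the positive semidefinite cone of order $N$. Let $F$ be any logarithmically homogeneous barrier for $K$. Suppose that $N\ge10^6R^2$ and $2\le L\le2^{\sqrt N/(62R)}$. Then there are a problem over $K$ satisfying the IPC and a number $\mu_0>0$ with the following property. For every $d\ge1$, each trajectory that $R$-tracks the central path of $F$ from $\mu_0$ to $\varepsilon\mu_0$ needs at least*

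$$\frac{\sqrt N\,L}{16000\,R\,d}$$

*arcs of degree $d$.*

**Proof:** Restricting $F$ to the copy of $\Re^N_+$ described at the end of Section 2, we may assume that $K=\Re^N_+$. Take the folded problem with $h=31R/\sqrt N\le1/32$.

Choose $\Gamma$ so that all the feasible slices $\mathcal S_\theta=\{t=e^{2\theta}\}$, $\theta\in\Theta_m$, satisfy the assumptions of Proposition 3.3. Permuting the variables does not affect this choice. Let $T=2N\log\Gamma$, and let $\sigma$ be uniform on $[0,T]^N$.

Since $2m\le N/2$, at least $2m$ of the numbers $\bar w_j$ are at most $2/N$. Place the variables $u_k,u_k'$ in those positions, and scale the problem by $\sigma$.

By Lemma 3.2(iii), the minimizer of $F$ on $D_\sigma\mathcal S_\theta$ is a central point $x(\mu_\theta)$ of the scaled problem. Let $\Lambda_\theta$ be the quantity (8) for this point and its dual partner from Lemma 3.2(ii). By Proposition 3.3, each share occurring in (8) has expectation at most $3/N$. So $\mathbf E\Lambda_\theta\le60/(Nh)$, and Markov's inequality gives

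$$\mathbf P\left(\Lambda_\theta>\frac h{4R^2}\right)\le\frac{240R^2}{Nh^2}<\frac14.$$

Call $\theta$ *good* if $\Lambda_\theta\le h/(4R^2)$. Each of the $2^{m-1}$ consecutive pairs in $\Theta_m$ has two good members with probability at least $1/2$. Fix a $\sigma$ for which at least $2^{m-2}$ pairs do.

Put $\mu_0=\Delta_0/\nu$. By (6) and (12), every $\mu_\theta$ lies in $[\varepsilon\mu_0,\mu_0]$. By Lemma 3.2(ii), $\mu_\theta$ increases with $\theta$. Along a tracking trajectory, the continuous function $\mu(\lambda)$ therefore first takes the values $\mu_\theta$ in decreasing order of $\theta$.

If $\theta$ is good and has positive color, Lemma 2.6 gives $u_1'\le u_1/(2R^2)$ at $x(\mu_\theta)$. Hence $u_1'\le u_1/2<u_1$ at the corresponding point of the trajectory. For negative color, $u_1<u_1'$ in the same way. Thus $u_1-u_1'$ has at least $2^{m-2}$ sign changes. By (1) and (11), the number of arcs exceeds $L/(512hd)$, which gives the stated bound. □

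For LO some upper limit on $L$ is necessary, because the central path of the logarithmic barrier can be followed in a number of steps that depends on $N$ alone [3]. With curved cones no such limit is needed.

**Theorem 4.4** *Let $K$ be a product of $N\ge144R^2$ second-order cones of dimension at least three. Let $F$ be any logarithmically homogeneous barrier for $K$, and let $L\ge6$. There are a problem over $K$ satisfying the IPC and a number $\mu_0>0$ such that each trajectory that $R$-tracks the central path of $F$ from $\mu_0$ to $\varepsilon\mu_0$ needs at least*

$$\frac{\sqrt N\,L}{192\,R}$$

*segments.*

**Proof:** Put $h=6R/\sqrt N\le1/2$ and $M=\lfloor L/(8h)\rfloor\ge L/(16h)$. Consider the parabolic problem at the levels $t_i=e^{2ih}$, $0\le i\le2M$. Choose $\Gamma$ to suit all these slices, whichever cone carries the parabola, and let $T=2N\log\Gamma$. Some cone has $\bar w_j\le1/N$. Renumber it as the first one, and scale the problem by a uniform $\sigma\in[0,T]^N$.

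Let $x(\hat\mu_i)$ be the central point at level $t_i$. By Proposition 3.3, the expected share of the first cone there is at most $2/N$. Call an odd index $i$ *good* if this share is at most $4/N$. By Markov's inequality, we can fix a $\sigma$ with $M'\ge M/2$ good indices.

Let $\mu_0$ be the value $\hat\mu_i$ for the largest good index. At that point $G\ge\Delta/2$, so Lemma 2.4 gives

$$\nu\mu_0\le16t_{2M}\le16e^{L/2}\le e^L.$$

The same lemma gives $\nu\hat\mu_i\ge t_i\ge1$ for every $i$. Hence $\hat\mu_i\ge\varepsilon\mu_0$.

Now let $i$ be any other good index. The function $\mu(\lambda)$ of a tracking trajectory first takes the values $\hat\mu_{i+1},\hat\mu_i,\hat\mu_{i-1}$ in this order. In the unscaled coordinates, the linear function

$$\phi(x)=t_i^{-1}(x^1_1+x^1_2)+(x^1_1-x^1_2)-2t_i^{-1/2}x^1_3$$

is nonnegative on $K$. On feasible points it equals $t/t_i+1-2r/\sqrt{t_i}$. Lemma 2.4 and the constraint $r\le\sqrt t$ give

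$$\phi(x(\hat\mu_i))\le\frac8N,\qquad\phi(x(\hat\mu_{i\pm1}))\ge(e^{\pm h}-1)^2\ge\frac{h^2}4=\frac{9R^2}N.$$

On the trajectory, $\phi$ is therefore at most $8R/N$ at the middle time, and at least $9R/N$ at the two outer times. But $\phi$ is monotone along a segment. So a segment ends strictly between the outer times.

These open time intervals are disjoint for different odd $i$. There are thus at least $M'-1$ breakpoints, and at least $M'\ge L/(32h)$ segments. □

For fixed $R$ and $d$, these two theorems match the $\mathcal O(\sqrt\nu L)$ bound of [14] for every logarithmically homogeneous self-concordant barrier with $\nu=\mathcal O(N)$.

### 4.3 Self-Regular Neighborhoods and Upper Bounds

We return to the standard central path $x\circ s=\mu e$, where $\circ$ is the Jordan product [8, 16]. The eigenvalues of a block are $x_1^j\pm\|x^j_{2:n_j}\|$, and its determinant is their product. For a strictly feasible pair and $\mu>0$, the Nesterov–Todd scaled vector has $2N$ positive eigenvalues $v_i$. The two eigenvalues $v,v'$ of block $j$ are determined by

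$$v^2+v'^2=\frac{2(x^j)^Ts^j}\mu,\qquad(vv')^2=\frac{\det x^j\det s^j}{\mu^2}.\tag{13}$$

Let $\psi$ be a self-regular function [16]. We use only that $\psi(1)=\psi'(1)=0$ and that, for some $p,q\ge1$ and $\nu_1,\nu_2>0$,

$$\nu_1(v^{p-1}+v^{-1-q})\le\psi''(v)\le\nu_2(v^{p-1}+v^{-1-q}),\qquad v>0.\tag{14}$$

Put $\Psi=\sum_i\psi(v_i)$. Let $\mathcal N(\tau)$ be the set of strictly feasible pairs that satisfy $\Psi\le\tau$ for some $\mu$.

**Lemma 4.5** *Let $(x,s)$ and $(x',s')$ be the centers for $\mu$ and $\mu'=e^\delta\mu$.*

*(i) One has $x'\preceq2N(1+e^\delta)x$. If $|\delta|\le1/N$, then $x'\preceq e^{3/2}x$.*

*(ii) Let $|\delta|\le1$ and $0\le\lambda\le1$. The pair $(1-\lambda)(x,s)+\lambda(x',s')$, with parameter $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$, satisfies $\sum_iv_i^2=2N$ and $v_i^2\ge1-\delta^2/9$ for all $i$.*

**Proof:** Apply the quadratic representation of $x^{-1/2}$ to the primal vectors, and its inverse to the dual vectors [8]. This preserves $K$ and (13). The two centers become $(e,\mu e)$ and $(\xi,\mu'\xi^{-1})$. Let $\xi_i$ be the eigenvalues of $\xi$. The relation $(x-x')^T(s-s')=0$ reads

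$$\sum_i(\xi_i+e^\delta/\xi_i)=2N(1+e^\delta).$$

This gives the first claim of (i). With $\xi_i=e^{\delta/2+\zeta_i}$, it becomes $\sum_i(\cosh\zeta_i-1)=2N(\cosh(\delta/2)-1)$. For $|\delta|\le1/N$ the right side is below $1/2$. Then $|\zeta_i|\le1$, which gives the second claim.

For (ii), the gap is affine along the chord, so it equals $N\mu_\lambda$. Thus $\sum_iv_i^2=2N$. By the Cauchy–Schwarz inequality,

$$\mu_\lambda v_i^2=(1-\lambda+\lambda\xi_i)\left((1-\lambda)\mu+\frac{\lambda\mu'}{\xi_i}\right)\ge\mu_\lambda-\lambda(1-\lambda)\left(\sqrt\mu-\sqrt{\mu'}\right)^2.$$

Hence $1-v_i^2\le(e^{|\delta|/2}-1)^2/4\le\delta^2/9$. □

**Theorem 4.6** *Fix a self-regular $\psi$ of growth degree $p$, and a constant $C_0\ge1$. There are $c_1,c_2,L_0>0$, depending only on $\psi$ and $C_0$, such that the following holds for $N\ge3$, $1\le\tau\le C_0N$ and $L\ge L_0$.*

*(i) For every SOCO problem with $N$ cones, starting from any center, some polygonal curve in $\mathcal N(\tau)$ reduces the gap by the factor $\varepsilon$ with at most $c_2\sqrt N\tau^{-1/(p+1)}L$ segments.*

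*(ii) For the parabolic problem, every polygonal curve in $\mathcal N(\tau)$ that reduces the gap by the factor $\varepsilon$ has at least $c_1\sqrt N\tau^{-1/(p+1)}L$ segments.*

**Proof:** Below, $C$ denotes constants that depend only on $\psi$ and $C_0$.

For (i), join successive centers whose parameters have ratio $e^{-\delta}$, where $\delta\le1$. On each chord, Lemma 4.5(ii) gives $\sum_i|v_i^2-1|\le N\delta^2$ and $v_i^2\ge8/9$. In this range, (14) implies

$$\psi(v)\le C\left(|v^2-1|+|v^2-1|^{(p+1)/2}\right).$$

Since $p\ge1$, we obtain $\Psi\le C\left(N\delta^2+(N\delta^2)^{(p+1)/2}\right)$. Let $\delta$ be a sufficiently small constant multiple of $\tau^{1/(p+1)}/\sqrt N$. Then $\delta\le1$ and $\Psi\le\tau$, and $\lceil L/\delta\rceil$ chords suffice.

For (ii), take a pair in $\mathcal N(\tau)$. By (14),

$$\psi(v)\ge\frac{\nu_1(v-1)^{p+1}}{p(p+1)}\quad(v\ge1),\qqu\psi(v)\ge\nu_1(v-1-\log v)\quad(v\le1).$$

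The first bound gives $(x^1)^Ts^1\le C\mu\tau^{2/(p+1)}$. At least $N$ of the $2N$ eigenvalues have $\psi(v_i)\le C_0$, and by the second bound these are at least $1/C$. At least $N-2$ of them belong to the blocks $j\ge2$, so $G\ge\mu N/C$. Therefore

$$\Delta\le(1+\omega)G,\qquad\omega:=C\tau^{2/(p+1)}/N,$$

and $\omega$ is bounded by a constant. By Lemma 2.4, every point of the curve satisfies

$$\frac{\sqrt t}{1+\omega}\le r\le\sqrt t,\qquad t\le\Delta\le4(1+\omega)^2t.$$

Consider a segment whose endpoints have objective values $t'<t''$, and put $a=\frac14\log(t''/t')$. The segment lies below the chord of the parabola over $[t',t'']$. At $t=\sqrt{t't''}$ this gives

$$r\le\frac{t+\sqrt{t't''}}{\sqrt{t'}+\sqrt{t''}}=\frac{\sqrt t}{\cosh a}.$$

Hence $\cosh a\le1+\omega$, and $a\le\sqrt{2\omega}$. So one segment changes $\log t$ by at most $4\sqrt{2\omega}$. The whole curve lowers $\log t$ by at least $L-2\log(2+2\omega)$, which is at least $L/2$ for $L\ge L_0$. The number of segments is at least $L/(8\sqrt{2\omega})$. □

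In particular, for $\tau=N$ the worst case is $\Theta(N^{(p-1)/(2p+2)}L)$. For $p=1$ this is only $\Theta(L)$. The factor $N^{(q+1)/(2q)}$ in the bound of [16] is then not imposed by the shape of the neighborhood. Likewise, Lemma 4.5(ii) shows that $\lceil L\rceil$ segments suffice in the one-sided neighborhood $\min_iv_i^2\ge8/9$.

It remains to show that in Theorems 4.3 and 4.4 the barrier must be fixed before the data.

**Proposition 4.7** *Let $K$ be a product of $N$ second-order cones. For every matrix $A$ there is a logarithmically homogeneous self-concordant barrier for $K$ with the following property. For all $b,c$ satisfying the IPC, all $\mu_0>0$ and all $\varepsilon<1$, its central path can be $40$-tracked from $\mu_0$ to $\varepsilon\mu_0$ with $\lceil L\rceil$ segments.*

**Proof:** Let $F_0(x)=-\sum_j\log\det x^j$ and $J=\lceil3+\log(4N^2)\rceil$. For integers $|k|\le NJ$, let $\kappa_k$ be proportional to $e^{-2|k|/N}$, with sum one. Put $\varphi_k=C\kappa_ke^{k/N}$, with $C$ so large that all $\varphi_k\ge1$. Define

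$$F(x)=\min\Big\{\sum_k\varphi_kF_0(x_k):\ \sum_kx_k=x,\ \ Ax_k=\kappa_kAx\ \text{ for all }k\Big\}.$$

For $x\in\mathrm{int}\,K$, the choice $x_k=\kappa_kx$ is admissible, and the admissible set is bounded. Such a partial minimization preserves self-concordance [14], and it clearly preserves logarithmic homogeneity. Since $x_k\preceq x$, we have $F\ge(\sum_k\varphi_k)F_0$. So $F$ is a barrier for $K$.

Let $X(a)$ be the standard center with parameter $e^a$. Minimizing $c^Tx+\mu F(x)$ separates over $k$. The central path of $F$ is therefore

$$\tilde X(a)=\sum_k\kappa_kX(a+k/N),\qquad e^a=2C\mu.$$

Consider the sum for $\tilde X(a+j/N)$, where $j$ is an integer with $|j|\le N$. The terms with $|k+j|\le NJ$ add up to at most $e^2\tilde X(a)$, because $\kappa_k\le e^2\kappa_{k+j}$. There are at most $N$ other terms. By Lemma 4.5(i), their sum is at most

$$N\cdot\kappa_0e^{-2(J-1)}\cdot4Ne^{J+1}X(a)\preceq\kappa_0X(a)\preceq\tilde X(a).$$

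Applying Lemma 4.5(i) again for shifts smaller than $1/N$, we get

$$\tilde X(a')\preceq e^{3/2}(e^2+1)\tilde X(a)\preceq40\tilde X(a)\qquad\text{whenever }|a'-a|\le1.$$

Hence the chord over any interval of $a$ of length at most one $40$-tracks the path on that interval. □

We end with two remarks. First, Proposition 4.7 does not give a faster algorithm. Evaluating its barrier means solving a larger centering problem, and its parameter is much larger than $N$. We do not know whether a self-concordant barrier that depends on $A$ and has parameter $\mathcal O(N)$ can always be tracked with $o(\sqrt N)L$ segments.

Second, Theorem 4.1 gives a necessary condition for beating the square root with a feasible method and arcs of bounded degree. Within its range of parameters, a method that uses only $ML$ arcs on every problem must at times let a single constraint carry a share $\Omega(1/M^2)$ of the duality gap. Large self-regular neighborhoods of growth degree one allow this, and the classical narrow neighborhoods do not.
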